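# On Testing the Global Maximum of a Terminal Functional by Cauchy Problems Posed on Its Level Surface

Claude

*Autonomous unpublished manuscript*

**Abstract.** A necessary and sufficient condition for a global maximum of a convex terminal functional, at a level above its infimum, is proved for control systems with a free right end, a compact control set and a right-hand side of class $C^1$ in the state. The condition involves only solutions of the Pontryagin system, with generalized controls, integrated backward from the level surface. No auxiliary extremum problem or boundary value problem occurs in it. Its violation yields a control that recovers a fixed part of the optimality gap. Some nonconvex functionals are also covered, and terminal constraints are treated in a limiting form. Examples are included.

**Key words:** Global maximum, level surface, Pontryagin's principle, characteristics, minimax methods.

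## 1. Introduction

Strekalovsky [1] characterized a global maximum of a convex terminal functional $g$ by the inequality $\langle y^*,x(t_1)-y\rangle\le0$. Here $y$ runs over the level surface of $g$ through the endpoint under test, and $y^*\in\partial g(y)$. For a linear system the control to be substituted is found by one backward integration [1, Theorem 3]. For a nonlinear system the reachable set is assumed compact, and one has to substitute all Pontryagin extremals of the problem $\langle y^*,x(t_1)\rangle\to\max$ [1, Theorem 5]. Thus every $y$ requires all solutions of a nonlinear boundary value problem. If $g$ is linear, the auxiliary problem is the original one.

The extensions to d.c. functionals [2–4] also rest on linearized problems. Clarke, Hiriart-Urruty and Ledyaev [5] gave a different criterion for nonlinear systems: every admissible process on the level set must satisfy the maximum principle. Its sufficiency needs the principle to be nondegenerate for each such process. Exact increment formulae [6] give necessary conditions. Cauchy problems are used in [7, 8], but there the extremals are shot forward from the given initial state, and the optimal trajectory is itself one of those enumerated.

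We show that the explicit test known for linear systems extends to nonlinear ones. Integrate the Pontryagin system backward from $(y,y^*)$, disregarding the initial condition, and call the result a characteristic. Our main result, Theorem 4, is the following for a $C^1$ system with a free right end and a convex $g$ whose infimum lies below the level.

> A control $w$ is globally optimal if and only if $\langle y^*,x(t_1)-y\rangle\le0$ for every process that follows $w$ up to some moment and then uses the control of a characteristic.

Compactness of the reachable set and nondegeneracy are not assumed. The family of characteristics depends only on the level. It does not depend on $w$ or on the initial state, and it need not contain an optimal control. To our knowledge the criterion is new.

First, we prove a theorem on stationary points of a maximin problem at a prescribed level.

Second, we derive a sufficient condition valid for locally Lipschitz functionals at regular levels. It is also necessary when $g$ is convex and the system is linear in the state, bilinear systems included.

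Third, we prove the general criterion together with an estimate of the gain.

Finally, we consider terminal constraints. This last result is weaker in form, since it uses a penalty and levels above the tested value.

Below, $B$ is the closed unit ball of $R^n$, and $\partial g$ is Clarke's subdifferential [9], which is the usual one for convex $g$. We use the facts that $\partial g$ is locally bounded, has a closed graph and has nonempty convex values. We also use Lebourg's theorem: $g(x)-g(y)=\langle y^*,x-y\rangle$ for some $y^*\in\partial g(y')$ with $y'\in[x,y]$.

## 2. The Maximin Problem

Let $K$ be a compact convex subset of a Hausdorff locally convex space, and let $F:[0,1]\times K\times R^n\to R^n$ be continuous. Write $\zeta=(s,u,v)$ and suppose that, as $h\downarrow0$,

$$F(s,u+h(a-u),v+hb)=F(\zeta)+h\,[P(\zeta;a)+Q(\zeta)b]+o(h)\tag{1}$$

uniformly in $s\in[0,1]$, in $u,a\in K$ and in bounded $v,b$. Here the vector $P$ and the matrix $Q$ are continuous, $P$ is affine in $a$, and $P(\zeta;u)=0$. Let $g:R^n\to R$ be locally Lipschitz, and put $G=g\circ F$.

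**THEOREM 1.** *Let $\alpha\in R$. Suppose that there are $\bar u\in K$ and a continuous map $\sigma:K\to\operatorname{int}B$ such that*

$$G(0,\bar u,v)>\alpha\quad\forall v\in B,\qquad G(1,u,\sigma(u))\le\alpha\quad\forall u\in K.\tag{2}$$

*Then there are $\zeta=(s,u,v)\in[0,1]\times K\times B$ and $y^*\in\partial g(F(\zeta))$ such that $G(\zeta)=\alpha$ and*

$$\langle y^*,P(\zeta;a)\rangle\le0\quad\forall a\in K,\qquad \langle y^*,Q(\zeta)(v'-v)\rangle\ge0\quad\forall v'\in B.\tag{3}$$

*Proof.* Assume the contrary. Put $X=[0,1]\times K\times B$ and $Z=\{\zeta\in X\mid G(\zeta)=\alpha\}$.

(1) *A direction of ascent.* Let $\zeta\in Z$. For each $y^*\in\partial g(F(\zeta))$ one of the conditions (3) fails. Taking $v'=v$ or $a=u$ accordingly, we get

$$\max_{(a,v')\in K\times B}\langle y^*,P(\zeta;a)+Q(\zeta)(v-v')\rangle>0.$$

The vectors $P(\zeta;a)+Q(\zeta)(v-v')$ form a compact convex subset of $R^n$. By the minimax theorem, a single pair $(a,v')$ makes the product positive for all $y^*\in\partial g(F(\zeta))$. By upper semicontinuity of $\partial g$, the same pair serves in a neighbourhood of $\zeta$.

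A finite partition of unity on $X$ now gives continuous maps $a:X\to K$ and $v':X\to B$ such that the vector

$$d(\zeta)=P(\zeta;a(\zeta))+Q(\zeta)(v-v'(\zeta))$$

satisfies $\langle y^*,d(\zeta)\rangle>0$ for $\zeta\in Z$ and $y^*\in\partial g(F(\zeta))$. By compactness and closedness of the graph of $\partial g$, there is $\delta>0$ such that

$$\langle y^*,d(\zeta)\rangle\ge\delta\quad\text{if }\ \zeta\in X,\ \ |G(\zeta)-\alpha|\le\delta,\ \ |y'-F(\zeta)|\le\delta,\ \ y^*\in\partial g(y').\tag{4}$$

(2) *One step.* Extend $a$ and $v'$ to $|v|>1$ by replacing $v$ with $v/|v|$. For $h\in(0,1]$ define a continuous map of $K\times R^n$ into itself by

$$S_s(u,v)=\big(u+h(a(\zeta)-u),\ v+h(v-v'(\zeta))\big).$$

By (1), (4) and Lebourg's theorem, we can fix $h$ so small that two statements hold on $X$. The step changes $G$ by at most $\delta/2$, and it increases $G$ by at least $h\delta/2$ wherever $|G-\alpha|\le\delta$. Hence

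$$\zeta\in X,\ \ G(\zeta)\ge\alpha\quad\Longrightarrow\quad G(s,S_s(u,v))\ge\alpha+h\delta/2.\tag{5}$$

We also note that

$$|v+\lambda(v-v')|\ge(1+\lambda)|v|-\lambda\ge|v|\quad\text{for } |v|\ge1,\ v'\in B,\ \lambda\ge0.\tag{6}$$

(3) *Intersection.* Choose $N$ so that $|G(s,u,v)-G(s',u,v)|<h\delta/2$ for $(u,v)\in K\times B$ and $|s-s'|\le1/N$. For $v\in B$ put

$$(u_0,v_0)=(\bar u,v),\qquad (u_{j+1},v_{j+1})=S_{j/N}(u_j,v_j),\quad j=0,\dots,N-1,$$

and let $\chi(v)=v_N-\sigma(u_N)$. All these points depend continuously on $v$.

If $|v|=1$, then by (6) the broken line with vertices $v_0,\dots,v_N$ stays outside $\operatorname{int}B$. The segment $[v_N,\chi(v)]$ avoids the origin, because $|\sigma|<1$. So the restriction of $\chi$ to the unit sphere is homotopic to the identity in $R^n\setminus\{0\}$. By Brouwer's degree, $\chi(v)=0$ for some $v\in B$.

For this $v$ we have $|v_N|<1$, and (6) gives $|v_j|<1$ for every $j$. Starting from the first inequality in (2), and using (5) and the choice of $N$, we obtain $G(j/N,u_j,v_j)>\alpha$ by induction. For $j=N$ this reads $G(1,u_N,\sigma(u_N))>\alpha$, which contradicts (2). $\square$

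**NOTE.** Deformation combined with degree is the method of Rabinowitz's saddle point theorem [10], extended to Lipschitz functions by Chang [11]. The idea of following a minimax critical value in a parameter comes from variational solutions of Hamilton–Jacobi equations [12]. What we need here are the signs in (3). They are those of a maximum in $u$ and of a minimum in $v$.

## 3. Characteristics of the Level Surface

Consider the problem

$$J(u)=g(x(t_1,u))\to\max,\tag{7}$$

$$\dot x=f(x,u(t),t),\quad x(t_0)=x^0\in R^n,\quad u(t)\in U,\quad t\in T=[t_0,t_1],\tag{8}$$

where the controls are measurable, $U\subset R^m$ is nonempty and compact, and $g:R^n\to R$ is locally Lipschitz.

Let $\mathcal M$ be the set of generalized controls, that is, measurable families $\mu(t)$ of probability measures on $U$. We write $f(x,\mu,t)=\int_U f(x,u,t)\,\mu(t)(du)$, and likewise for $f_x$. In the weak* topology of $L^1(T;C(U))^*$ the set $\mathcal M$ is convex, compact and metrizable, and ordinary controls are dense in it [13, Chapter IV].

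The following is assumed throughout.

**(A.1)** The functions $f$ and $f_x$ are measurable in $t$ and continuous in $(x,u)$. For every $R>0$ there is an integrable $m_R$ such that $|f|+\|f_x\|\le m_R(t)$ for $|x|\le R$, $u\in U$.

**(A.2)** The solutions $x(\cdot\,;\tau,p,\mu)$ of $\dot x=f(x,\mu,t)$, $x(\tau)=p$, exist on all of $T$. They are bounded uniformly in $\tau\in T$, $\mu\in\mathcal M$ and bounded $p$.

For instance, (A.2) holds if $|f|\le m(t)(1+|x|)$ with integrable $m$.

Put $\Phi(\tau,p,\mu)=x(t_1;\tau,p,\mu)$. Along $x(\cdot)=x(\cdot\,;\tau,p,\mu)$ define the matrix $Y$ by

$$\dot Y=-Yf_x(x,\mu,t),\qquad Y(t_1)=I.$$

By Gronwall's inequality, $Y$ and $Y^{-1}$ are uniformly bounded for bounded $p$. We need the classical variation formula in a uniform version.

**LEMMA 1.** *The pair $(x(\cdot),Y(\cdot))$ depends continuously on $(\tau,p,\mu)$ in the uniform norm. Moreover,*

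$$\Phi(\tau,p+hb,\mu+h(\nu-\mu))=\Phi(\tau,p,\mu)+hY(\tau)b+h\int_\tau^{t_1}Y\,[f(x,\nu,t)-f(x,\mu,t)]\,dt+o(h)\tag{9}$$

*as $h\downarrow0$, uniformly in $\tau\in T$, in $\mu,\nu\in\mathcal M$ and in bounded $p,b$.*

*Proof.* Let $R$ bound all the trajectories concerned. Let $\omega(t,\cdot)$ be the modulus of continuity of $f_x$ in $x$ on $\{|x|\le R\}\times U$. By dominated convergence, $\int_T\omega(t,\varepsilon)\,dt\to0$ as $\varepsilon\to0$.

Let $(\tau_j,p_j,\mu_j)\to(\tau,p,\mu)$. The primitives of $f(x(t),\mu_j,t)-f(x(t),\mu,t)$ that vanish at $t_0$ tend to zero pointwise and are equicontinuous, so they tend to zero uniformly. Gronwall's inequality gives $x_j\to x$. The same argument, with the property of $\omega$, gives $Y_j\to Y$.

Let $\eta$ be the difference between the two trajectories in (9). Gronwall's inequality gives $|\eta|\le Ch$. Therefore

$$\dot\eta=f_x(x,\mu,t)\eta+h[f(x,\nu,t)-f(x,\mu,t)]+e(t),\qquad |e(t)|\le Ch\,\omega(t,Ch)+2Ch^2m_R(t).$$

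Integrating $\frac{d}{dt}(Y\eta)$ over $[\tau,t_1]$ yields (9). $\square$

Thus $J$ is continuous on $\mathcal M$, and the supremum in (7), (8) equals $J^*=\max_{\mathcal M}J$. We fix $L>0$ such that

$$|g(\Phi(t_0,p,\mu))-J(\mu)|\le L|p-x^0|\qquad\forall p\in x^0+B,\ \ \forall\mu\in\mathcal M.\tag{10}$$

An **$\alpha$-characteristic** on $[\tau,t_1]$ is a triple $(\mu,\xi,\psi)$ that satisfies, almost everywhere on this interval,

$$\dot\xi=f(\xi,\mu,t),\qquad\dot\psi=-f_x^*(\xi,\mu,t)\psi,\qquad\langle\psi,f(\xi,\mu,t)\rangle=\max_{u\in U}\langle\psi,f(\xi,u,t)\rangle,\tag{11}$$

together with the terminal conditions

$$\xi(t_1)=y,\quad g(y)=\alpha,\qquad\psi(t_1)=y^*\in\partial g(y).\tag{12}$$

No condition is imposed at the left end. The level $\alpha$ is called **regular** if

$$0\notin\partial g(y)\quad\text{whenever } g(y)=\alpha.\tag{H}$$

Under (H) the function $\psi=Y^*y^*$ never vanishes. For convex $g$, condition (H) follows from $\inf g<\alpha$, which is the assumption used in [1].

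**NOTES.** (1) The Cauchy problem (11), (12) is solvable on $T$ for every $(y,y^*)$. Indeed, to $\mu\in\mathcal M$ assign $\xi=x(\cdot\,;t_1,y,\mu)$, $\psi=Y^*y^*$ and the set of $\nu\in\mathcal M$ maximizing $\int_T\langle\psi,f(\xi,\nu,t)\rangle\,dt$. The Kakutani–Fan–Glicksberg theorem gives a fixed point. If there are several solutions, our conditions refer to all of them.

(2) The control $\mu$ is ordinary if the maximum in (11) is attained at a single point for almost every $t$. If $f$ is affine in $u$ and $U$ is convex, $\mu$ can always be replaced by its barycentre.

**LEMMA 2.** *Let (H) hold, and let $\tau(s)\in T$, $p(s)\in R^n$ and $r(s)>0$ be continuous on $[0,1]$. Suppose that (2) holds for $K=\mathcal M$ and*

$$F(s,\mu,v)=\Phi(\tau(s),p(s)+r(s)v,\mu).$$

*Then for some $s$, with $(\tau,p,r)=(\tau(s),p(s),r(s))$, there is an $\alpha$-characteristic on $[\tau,t_1]$ such that*

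$$p=\xi(\tau)+r\,\psi(\tau)/|\psi(\tau)|.\tag{13}$$

*Proof.* By Lemma 1, expansion (1) holds with $Q=rY(\tau)$ and with $P$ equal to the integral in (9). Both are continuous. Take $(s,\mu,v)$ and $y^*$ from Theorem 1, and put $\xi=x(\cdot\,;\tau,p+rv,\mu)$ and $\psi=Y^*y^*$. The first condition in (3) becomes

$$\int_\tau^{t_1}\langle\psi,f(\xi,\nu,t)-f(\xi,\mu,t)\rangle\,dt\le0\qquad\forall\nu\in\mathcal M.$$

Choosing for $\nu$ a measurable maximizer of $\langle\psi,f(\xi,\cdot,t)\rangle$ on $U$, we get the maximum condition in (11). The second condition in (3) says that $v$ minimizes $\langle\psi(\tau),\cdot\rangle$ on $B$. Hence $v=-\psi(\tau)/|\psi(\tau)|$, which is (13). $\square$

**THEOREM 2.** *Let $g$ be locally Lipschitz, $w\in\mathcal M$, and let $\alpha\ge J(w)$ be a regular level. Let $\rho$ be the supremum of those $r>0$ for which*

$$x^0=\xi(t_0)+r\,\psi(t_0)/|\psi(t_0)|$$

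*along some $\alpha$-characteristic on $T$, with $\rho=0$ if there are none. If $\rho<1$, then $J^*\le\alpha+L\rho$.*

*In particular, for $\alpha=J(w)$ the control $w$ is globally optimal provided that*

$$\langle\psi(t_0),x^0-\xi(t_0)\rangle\le0\quad\text{for every }\alpha\text{-characteristic on }T.\tag{E.1}$$

*Proof.* Suppose that $J^*>\alpha+L\rho$, and choose $r'\in(\rho,1)$ with $J^*-Lr'>\alpha$. Put $q=x(t_1,w)$. By (A.2) there is $r''>r'$ such that

$$\sigma(\mu)=\big(x(t_0;t_1,q,\mu)-x^0\big)/r''\in\operatorname{int}B\qquad\forall\mu\in\mathcal M.$$

The map $\sigma$ is continuous by Lemma 1.

Take $\tau(s)=t_0$, $p(s)=x^0$ and $r(s)=r'+s(r''-r')$. By (10), the first inequality in (2) holds with $\bar u$ a maximizer of $J$ on $\mathcal M$. The second holds because $G(1,\mu,\sigma(\mu))=g(q)\le\alpha$. Lemma 2 gives (13) with $r\ge r'>\rho$, a contradiction.

Finally, (E.1) implies $\rho=0$. $\square$

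## 4. Control of Systems Linear in the State

Let

$$f(x,u,t)=A(u,t)x+f^0(u,t).\tag{14}$$

Since $A$ may depend on the control, the reachable set need not be convex. The maximum principle is then not sufficient even for a linear functional.

**THEOREM 3.** *Let (14) hold, let $g$ be convex, and let $\alpha=J(w)>\inf g$. The control $w$ is globally optimal if and only if*

$$\langle y^*,x(t_1,\mu)-y\rangle\le0\quad\text{for every }\alpha\text{-characteristic on }T.\tag{E.2}$$

*Proof.* If $w$ is optimal, convexity gives $\langle y^*,x(t_1,\mu)-y\rangle\le J(\mu)-\alpha\le0$.

Conversely, by (14) the product $\langle\psi(t),x(t,\mu)-\xi(t)\rangle$ is constant in $t$. So (E.2) coincides with (E.1), and Theorem 2 applies. $\square$

If $A$ does not depend on $u$, then $\mu$ solves the linearized problem, and we recover [1, Theorem 3]. In general $\mu$ need not even be an extremal of that problem.

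**EXAMPLE 1.** Identify $R^2$ with the complex plane and consider

$$\operatorname{Re}x(\theta)\to\max,\qquad\dot x=ux,\quad x(0)=-1,\quad|u|\le1,\quad T=[0,\theta].$$

The functional is linear, so linearization leaves the problem unchanged. The control $w\equiv-1$ satisfies the maximum principle for every $\theta$ and gives $\alpha=-e^{-\theta}$.

Along a characteristic we have $\bar\psi\xi\equiv y$. Hence each $y$ with $\operatorname{Re}y=\alpha$ yields exactly one control, $u\equiv\bar y/|y|=-e^{i\varphi}$, where $|\varphi|<\pi/2$. Condition (E.2) becomes

$$e^{\theta(1-\cos\varphi)}\cos(\theta\sin\varphi)\ge1,\qquad|\varphi|<\pi/2.$$

The left side equals $1+\theta(1-\theta)\varphi^2/2+O(\varphi^4)$, so the condition fails for $\theta>1$. For $\theta\le1$ its logarithmic derivative $\theta\cos\varphi\,[\tan\varphi-\tan(\theta\sin\varphi)]$ is nonnegative on $[0,\pi/2)$, so the condition holds. Thus $w$ is globally optimal exactly when $\theta\le1$.

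## 5. The General Nonlinear System

We return to an arbitrary system satisfying (A.1) and (A.2). For $w\in\mathcal M$ put $z(t)=x(t,w)$. Let $w_\tau\mu$ be the control equal to $w$ before the moment $\tau$ and to $\mu$ after it, so that $x(t_1,w_\tau\mu)=\Phi(\tau,z(\tau),\mu)$.

In place of convexity it is enough to assume that

$$g(x)\ge g(y)+\langle y^*,x-y\rangle-o(|x-y|)\tag{C}$$

as $|x-y|\to0$, uniformly in bounded $x,y$ and in $y^*\in\partial g(y)$. This is the property of lower-$C^1$ functions [14]. It holds for the sum of a convex function and a $C^1$ function, and for the maximum of finitely many $C^1$ functions.

**THEOREM 4.** *Let (A.1), (A.2) and (C) hold, and let $\mathcal I$ be a compact set of regular levels. There are $r_0\in(0,1]$ and $c>0$ with the following property. For any $w\in\mathcal M$ and any $\alpha\in\mathcal I$ with $\alpha\ge J(w)$, these statements are equivalent:*

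*(a) $J^*\le\alpha$. For $\alpha=J(w)$ this means that $w$ is globally optimal.*

*(b) $J(w_\tau\mu)\le\alpha$ for every $\tau\in T$ and every $\alpha$-characteristic on $[\tau,t_1]$.*

*(c) There are no $\tau\in T$, $r\in(0,r_0]$ and $\alpha$-characteristic on $[\tau,t_1]$ such that*

$$z(\tau)=\xi(\tau)+r\,\psi(\tau)/|\psi(\tau)|.\tag{15}$$

*If $g$ is convex, they are also equivalent to*

$$\left.\begin{array}{l}\langle y^*,x(t_1,w_\tau\mu)-y\rangle\le0\\[2pt] \text{for every }\tau\in T\text{ and every }\alpha\text{-characteristic on }[\tau,t_1].\end{array}\right\}\tag{E.3}$$

*Moreover, if $J^*>\alpha$, then for some $\tau$ and some $\alpha$-characteristic on $[\tau,t_1]$*

$$\min\big\{J(w_\tau\mu)-\alpha,\ \langle y^*,x(t_1,w_\tau\mu)-y\rangle\big\}\ge c\,\min\{1,\,J^*-\alpha\}.\tag{16}$$

*Proof.* (1) Obviously (a) implies (b). For convex $g$, (b) implies (E.3) by the subgradient inequality.

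(2) We show that (15) with small $r$ produces a gain. Consider all trajectories, under all generalized controls, that at some moment pass within distance $1$ of a trajectory issuing from $x^0$. By (A.2) they lie in a closed ball $E$. Along them $\|Y\|\le C$ and $\|Y^{-1}\|\le C$ for some constant $C$. By (H) and closedness of the graph of $\partial g$, there is $\gamma>0$ such that

$$|y^*|\ge\gamma\quad\text{for } y\in E,\ \ g(y)\in\mathcal I,\ \ y^*\in\partial g(y).$$

Let (15) hold with $r\le1$, and put $e=\psi(\tau)/|\psi(\tau)|$ and $\hat x=x(t_1,w_\tau\mu)$. Formula (9) with $p=\xi(\tau)$, $b=e$, $h=r$ and $\nu=\mu$ gives

$$\hat x-y=rY(\tau)e+o(r).$$

Further, $\langle y^*,Y(\tau)e\rangle=|\psi(\tau)|\ge\gamma/C$, and $\partial g$ is bounded on $E$. Together with (C), this shows that both $\langle y^*,\hat x-y\rangle$ and $g(\hat x)-\alpha$ are at least $r\gamma/C-o(r)$. The remainders are uniform in $w$, $\alpha$, $\tau$ and the characteristic.

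Put $\kappa=\gamma/(2C)$. Then there is $r_0\in(0,1]$ such that (15) with $0<r\le r_0$ implies

$$\langle y^*,\hat x-y\rangle\ge\kappa r,\qquad J(w_\tau\mu)-\alpha\ge\kappa r.\tag{17}$$

Therefore each of (b) and (E.3) implies (c).

(3) Let $J^*>\alpha$. We show that (15) has a solution for every $r$ with

$$0<r\le\min\{1,\,(J^*-\alpha)/(2L)\}.\tag{18}$$

In Lemma 2 take

$$\tau(s)=t_0+s(t_1-t_0),\qquad p(s)=z(\tau(s)),\qquad r(s)=r.$$

If $\bar u$ maximizes $J$ on $\mathcal M$, then by (10) we have $G(0,\bar u,v)\ge J^*-Lr>\alpha$ for all $v\in B$. With $\sigma\equiv0$ we have $G(1,\mu,0)=g(z(t_1))\le\alpha$ for all $\mu$. So (2) holds, and (13) is the required relation (15). Hence (c) implies (a).

Finally, take $r=\min\{r_0,(J^*-\alpha)/(2L)\}$. Then (17) gives (16) with $c=\kappa\min\{r_0,1/(2L)\}$. $\square$

**NOTES.** (1) It would not be enough to find a characteristic that meets $z(\cdot)$, that is, to solve (15) with $r=0$. Switching to it only reproduces the value $\alpha$. The gain comes from $r>0$, and Theorem 1 provides this for systems that are merely $C^1$.

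(2) Since $r$ in (18) may be arbitrarily small, it suffices in (b) and (E.3) to take $y$ from any neighbourhood of the closure of the reachable set.

The estimate (16) turns the criterion into a method of improvement.

**COROLLARY 1.** *Let $g$ be convex and $J(w^0)>\inf g$. Given $w^k$, put $\alpha=J(w^k)$ and stop if (E.3) holds. Otherwise choose $\tau$ and a characteristic for which the left side of (E.3) is at least half its supremum, and put $w^{k+1}=w^k_\tau\mu$. Then there is $c>0$ such that the gaps $\varepsilon_k=J^*-J(w^k)$ satisfy*

$$\varepsilon_{k+1}\le\varepsilon_k-\tfrac c2\min\{1,\varepsilon_k\}.$$

*Thus the process either stops at a global maximum, or $J(w^k)\to J^*$ at a geometric rate.*

*Proof.* Apply (16) with $\mathcal I=[J(w^0),J^*]$. By convexity, $J(w^{k+1})-J(w^k)$ is not less than the left side of (E.3). $\square$

Each step still requires a search over the characteristics, and we make no claim about its cost.

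For smoother systems the switched trajectory need not be computed at all.

**COROLLARY 2.** *Let $g$ be convex and $\alpha=J(w)>\inf g$. Suppose that, for all $x,x'\in R^n$ and $u\in U$,*

$$\|f_x(x,u,t)\|\le l_1(t),\qquad\|f_x(x,u,t)-f_x(x',u,t)\|\le l_2(t)|x-x'|$$

*with integrable $l_1,l_2$. Put*

$$\Lambda(\tau)=\frac12\int_\tau^{t_1}l_2(t)\exp\Big(3\int_\tau^t l_1(s)\,ds\Big)dt.$$

*Then $w$ is globally optimal if and only if, for every $\tau\in T$ and every $\alpha$-characteristic on $[\tau,t_1]$,*

$$\langle\psi(\tau),z(\tau)-\xi(\tau)\rangle\le\Lambda(\tau)\,|\psi(\tau)|\,|z(\tau)-\xi(\tau)|^2.\tag{E.4}$$

*Proof.* Put $\eta(t)=x(t,w_\tau\mu)-\xi(t)$ for $t\ge\tau$. By Taylor's formula,

$$\frac d{dt}\langle\psi,\eta\rangle=\langle\psi,f(\xi+\eta,\mu,t)-f(\xi,\mu,t)-f_x(\xi,\mu,t)\eta\rangle\ge-\tfrac12l_2|\psi||\eta|^2.$$

Between $\tau$ and $t$, each of $|\psi|$ and $|\eta|$ grows at most by the factor $\exp\int_\tau^tl_1$. Hence

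$$\langle y^*,\eta(t_1)\rangle\ge\langle\psi(\tau),\eta(\tau)\rangle-\Lambda(\tau)|\psi(\tau)||\eta(\tau)|^2,$$

and (E.3) implies (E.4).

If $w$ is not optimal, take a solution of (15) with $r$ as in (18) and $r\Lambda(t_0)<1$. Since $\Lambda(\tau)\le\Lambda(t_0)$, it violates (E.4). $\square$

The quadratic estimate in this proof is of the kind used for the interior sphere property of attainable sets [15].

**EXAMPLE 2.** Consider

$$\dot x_1=u,\quad\dot x_2=x_1^2,\quad x(0)=0,\quad|u|\le1,\quad T=[0,1],\quad w\equiv0.$$

First let $g(x)=x_2$. Then $w$ is the only control on the level $\alpha=0$, and it satisfies the maximum principle in degenerate form. So the criterion of [5] decides nothing. The point $y=(1,0)$ gives the characteristic with $u\equiv1$, $\xi_1=t$ and $\psi=(1-t^2,1)$. At $\tau=0$ the left side of (E.3) is $1/3$, and $w$ is rejected.

Now let $g(x)=-x_2$, so that $w$ is optimal. The point $y=0$ gives a characteristic with $u\equiv-1$, $\xi(0)=(1,-1/3)$ and $\psi(0)=(-1,-1)$. For it $\langle\psi(0),x^0-\xi(0)\rangle=2/3>0$. Thus (E.1) is not necessary for general nonlinear systems.

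**EXAMPLE 3.** The switching moment cannot be omitted from (E.3). In the complex plane let $g(x)=|x|^2$, $x(0)=0$, $|u|\le1$, $T=[0,3]$, and

$$\dot x=u\ \text{ on }[0,1]\cup[2,3],\qquad\dot x=i\pi|x|^2x\ \text{ on }(1,2).$$

Let $w=0$ on $[0,2]$ and $w=1$ on $(2,3]$. Then $\alpha=1$, while $J^*=4$.

For $|y|=1$ every characteristic has $\psi\equiv2y$, $\xi=0$ on $[1,2]$, and $u=y$ on $[0,1]\cup[2,3]$. For $\tau=1-\lambda\in[0,1]$ we find

$$x(3,w_\tau\mu)=y+\lambda e^{i\pi\lambda^2}y,\qquad\langle y^*,x(3,w_\tau\mu)-y\rangle=2\lambda\cos\pi\lambda^2.$$

At $\tau=0$ this equals $-2$, so (E.2) holds although $w$ is not optimal. Condition (E.3) is violated for $0<\lambda^2<1/2$.

## 6. Terminal Constraints

Add to (7), (8) the constraint

$$x(t_1)\in M,\tag{19}$$

where $M$ is an arbitrary nonempty closed set. This includes the Lipschitz equalities and inequalities of [1].

Let $g$ be convex, let $d_M$ be the distance to $M$, and put $g_k=g-k\,d_M^2$ for $k=1,2,\dots$. The function

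$$|x|^2-d_M^2(x)=\sup_{q\in M}\big(2\langle x,q\rangle-|q|^2\big)$$

is finite and convex. So $g_k$ is the sum of a convex and a smooth function, and it satisfies (C).

**THEOREM 5.** *Let (A.1) and (A.2) hold, let $g$ be convex, and let $w$ satisfy (19). Then $w$ is globally optimal among the generalized controls satisfying (19) if and only if*

$$\left.\begin{array}{l}\text{for every }\beta>J(w)\text{ there is }k\text{ such that }\ g_k(x(t_1,w_\tau\mu))\le\beta\\[2pt] \text{for every }\tau\in T\text{ and every }\beta\text{-characteristic of }g_k\text{ on }[\tau,t_1].\end{array}\right\}\tag{E.5}$$

*If the reachable set of (8) is compact, as assumed in [1], the same condition characterizes optimality among ordinary controls.*

*Proof.* Let $\bar D=\{x(t_1,\mu)\mid\mu\in\mathcal M\}$. This set is compact and is the closure of the reachable set.

Fix $\beta>J(w)$ and $k$. We claim that the inequalities in (E.5) are equivalent to $\max_{\bar D}g_k\le\beta$. If $\beta$ is a regular level of $g_k$, this follows from Theorem 4, since $g_k(z(t_1))=J(w)<\beta$. If it is not, there is a point $y$ on the level with $y^*=0$. Every $\mu$ then belongs to a characteristic with $\psi\equiv0$, and the claim follows on taking $\tau=t_0$.

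By compactness, $\max_{\bar D}g_k$ decreases to $\max_{\bar D\cap M}g$ as $k\to\infty$. Hence (E.5) is equivalent to $\max_{\bar D\cap M}g\le J(w)$. If the reachable set is compact, it coincides with $\bar D$. $\square$

**NOTES.** (1) The test is informative only at regular levels of $g_k$. It is enough to verify (E.5) along one sequence $\beta\downarrow J(w)$. If $g$ and $M$ are semialgebraic, each $g_k$ has finitely many Clarke critical values [16], so this sequence can be chosen regular for all $k$.

(2) At the level $\alpha=J(w)$ itself, Theorem 2 applied to $g-k\,d_M$ gives a sufficient condition for the constrained problem, provided that $\alpha$ is regular for this function. We have not obtained a necessary and sufficient condition with constraints that uses only characteristics issuing from that level.
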